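# The Limits of Parallel Seeding: Sample Size versus Number of Samples in k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel seeding clusters $m$ random samples of $n$ points each and keeps the solution that is best on the entire data. It is the first phase of the PAMAE algorithm, whose analysis gives a relative error of $2k/(nm)$ under distributional assumptions. We determine what parallel seeding can achieve without those assumptions, allowing any computation on each sample and centers anywhere in space. For Euclidean $k$-median clustering in the unit ball of arbitrary dimension, with $n\ge k\ge2$, the best worst-case additive error is
$$\frac{k}{\sqrt{n(k+\log m)}}+\frac kn$$
up to a factor $O(\log^2n)$. The bound is tight up to a constant when $k$ is fixed and the optimal clusters have at least a small fixed mass. If $k+\log m\le n$, the lower bound survives an exact spatial-median refinement step on the entire data. A single cluster is an exception: its optimal error is $\Theta(1/(m^2\sqrt n)+1/n)$.

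**KEYWORDS:** k-median; k-medoids; sampling; parallel seeding; lower bounds

## 1 INTRODUCTION

Optimizing a clustering over a large data set is expensive, but evaluating a given clustering takes one pass. CLARA [11] therefore clusters several small samples and uses the entire data only to choose among the results. Song, Lee, and Han [17] parallelize this procedure in PAMAE and add a second phase, which recenters each cluster using its spatial median.

Their Eq. (4) bounds the expected relative error of the first phase by $2k/(nm)$. It assumes equal cluster sizes and a uniform or centrally concentrated radial profile. In that bound, doubling the number of samples is as good as doubling their size. We ask how much of this trade-off *any* rule for processing the samples can deliver without the radial assumption.

### 1.1 State-of-the-Art Bounds

Two extremes are understood.

1. **One sample.** In the unit ball, clustering $n$ random points optimally gives additive error $\tilde O(\sqrt{k/n})$ [5]. For $k$-means, this rate is known to be nearly optimal [2].
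2. **Exponentially many candidates.** Approximation schemes enumerate $2^{\mathrm{poly}(k/\varepsilon)}$ candidates built from small samples and keep the best [12].

To our knowledge, the trade-off between these extremes has not been determined.

### 1.2 Contributions

Consider additive error in the Euclidean unit ball of arbitrary dimension. For $n\ge k$, put
$$\kappa=k+\log m,\qquad \Psi=\frac{k}{\sqrt{n\kappa}}+\frac kn .$$

1. **A lower bound for every rule.** For $k\ge2$, every seeding scheme has error $\Omega(\Psi)$, even when all optimal clusters have mass $\Omega(1/k)$ (Theorems 4.4 and 4.5). In particular, $2^k$ samples still leave error $\Omega(\sqrt{k/n})$. If $\kappa\le n$, the bound persists after one refinement step. The seeding bound also holds for relative error against the optimal medoids of a finite data set (Corollary 4.6).
2. **A matching scheme.** Error $O(\Psi\log^2n)$ is achievable for all distributions. Error $O(\Psi)$ is achievable for fixed $k$ when the optimal cluster masses are bounded below by a constant (Theorem 5.2). We place no limit on the computation done on a sample.
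3. **The exact rate for one cluster.** For $k=1$, the optimal error is $\Theta(1/(m^2\sqrt n)+1/n)$ (Theorem 6.3). Returning sample medoids, as PAMAE does, can be worse by a factor of order $m$ when $m\le n^{1/4}$ (Proposition 6.4).

## 2 RELATED WORK

### 2.1 Clustering from One Sample

Czumaj and Sohler [8] and Ben-David [3] proved additive guarantees for uniform sampling. Bartlett, Linder, and Lugosi [2] proved the $\Omega(\sqrt{k/n})$ bound for $k$-means in high dimension. We borrow their plan of combining many independent hard blocks. Fefferman, Mitter, and Narayanan [9] nearly matched that bound by chaining, and Bucarelli et al. [5] obtained the same rate for $k$-median. Our Lemma A.1 is a localized bound of this type.

Huang, Jiang, and Lou [10] obtain relative error $\varepsilon$ from $\tilde O(k^2/(\beta\varepsilon^3))$ samples on $\beta$-balanced data. Sampling for a single spatial median is studied in [6, 7].

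### 2.2 Clustering from Many Candidates

Building centers from a few guessed points of each cluster is the basis of the algorithms of Bădoiu, Har-Peled, and Indyk [1] and of Kumar, Sabharwal, and Sen [12]. We use their idea to locate the centers roughly and then optimize near the guess.

Bhattacharya, Jaiswal, and Kumar [4] bound, from above and below, the size of a list of $k$-means solutions that serves *every* partition of a known data set.

### 2.3 Limitations of Existing Bounds

A lower bound on the expected error of one output does not control the best of $m$ outputs. For that, each output must succeed with probability well below $1/m$. The list lower bound of [4] does not apply either, since our list only needs to contain one nearly optimal solution. We construct instances with exponentially many nearly tied solutions, in which the tie is broken by a perturbation that a sample can barely detect.

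## 3 OVERVIEW OF THE MODEL

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 3.1.** Let $P$ be a distribution on the unit ball of $\mathbb R^d$. The *clustering error* of a set $\Theta$ of centers is
$$\phi(\Theta)=E_{X\sim P}\min_{\theta\in\Theta}|X-\theta|.$$
Its minimum over sets of at most $k$ points of $\mathbb R^d$ is $\phi_{opt}$, and the *excess* of $\Theta$ is $\phi(\Theta)-\phi_{opt}$. We call $P$ *$\beta$-balanced* if some optimal solution has $k$ clusters of mass at least $\beta/k$ each. The case $\beta=0$ imposes no condition. □

For a sample $S$, we write $E_S$ for the sample average and $\phi_S$ for the error on $S$.

**Definition 3.2.** In an *$(n,m)$-seeding scheme*, each of $m$ workers draws $n$ independent points from $P$ and outputs at most $k$ centers by an arbitrary randomized rule. The scheme returns the output of least error. Let $\varepsilon^*(k,n,m,\beta)$ be the infimum of those $\varepsilon$ for which, in every dimension, some scheme has excess at most $\varepsilon$ with probability at least $2/3$ on every $\beta$-balanced $P$. □

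**Definition 3.3.** A *refinement* of $\Theta$ replaces each center by a spatial median of $P$ restricted to its Voronoi cell. Ties between cells are broken by a fixed rule, and cells of mass zero are discarded. □

This is the second phase of PAMAE without the rounding to a data point. It never increases the error.

We use one identity repeatedly. Let $\theta^*$ be a spatial median of a distribution. By first-order optimality, there is a function $u=u(x)$ with
$$x-\theta^*=|x-\theta^*|\,u,\qquad |u|\le1,\qquad Eu=0. \tag{1}$$
For $\Delta=\theta-\theta^*$, define $B_x(\theta)=|x-\theta|-|x-\theta^*|+\langle u,\Delta\rangle$. Then $EB_X(\theta)$ is the excess of the single center $\theta$, and
$$0\le B_x(\theta)\le2|\Delta|,\qquad |\Delta|^2-\langle u,\Delta\rangle^2\le2|x-\theta|\,B_x(\theta). \tag{2}$$
Indeed, put $a=|x-\theta|$ and $b=\langle u,x-\theta\rangle$. Then $|b|\le a$, $B_x(\theta)=a-b$, and $a^2-b^2=|\Delta|^2-\langle u,\Delta\rangle^2$.

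## 4 LOWER BOUND

The hard instance consists of spheres, each with a heavy point at its center. One center must sit on the heavy point. A second center saves a little by moving toward the sphere, and all directions are equally good until we favor a hidden hemisphere.

### 4.1 Instance Description

Let $k\ge2$ and $q=\lfloor k/2\rfloor$. Fix an integer $D\ge2$ and a number $0<\rho\le1/2$. Take orthonormal vectors $e_1,\dots,e_{k-q}$ and $D$-dimensional subspaces $F_1,\dots,F_q$, orthogonal to each other and to these vectors.

*Block* $b$ consists of the *hub* $o_b=10e_b$ and, if $b\le q$, the sphere $\{o_b+x:x\in F_b,\ |x|=1\}$. Each hub and each sphere has mass $1/k$.

Let $\sigma$ be the uniform probability measure on a unit sphere. Given unit vectors $w_b\in F_b$, sphere $b$ carries the measure
$$d\sigma_{w_b}(x)=(1+\rho\operatorname{sgn}\langle x,w_b\rangle)\,d\sigma(x).$$
Call the resulting distribution $P_w$, and let $P_0$ be its version with $\rho=0$. Dividing all coordinates by 11 puts these distributions in the unit ball. We compute before this scaling and state excess bounds after it.

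### 4.2 Theoretical Analysis

Fix a block with a sphere and drop its index. For a center $o+y$, let $y_F$ be the projection of $y$ on $F$. Let $v=y_F/|y_F|$, or any unit vector of $F$ if $y_F=0$. Relative to the hub, this center saves
$$h_y(x)=(1-|x-y|)^+$$
at the point $o+x$. Put $g=\max_y\int h_y\,d\sigma$. Call the center *useful* if $\int h_y\,d\sigma_w>(1+\rho/2)g$.

**Lemma 4.1.** *We have $1/(100D)\le g\le1/D$ and $\max_y\int h_y\,d\sigma_w=(1+\rho)g$. With $\gamma=10^{-6}$, every useful center satisfies*
$$|\langle v,w\rangle|>\gamma,\qquad \frac1{400\sqrt D}\le|y_F|\le|y|\le\frac{50}{\sqrt D}.$$

*Proof.* Under $\sigma$, the variable $Z=\langle x,v\rangle$ has $EZ^2=1/D$ and $EZ^4\le3/D^2$. Since $|x-y|\ge\sqrt{1-Z^2}$,
$$0\le h_y\le Z^2. \tag{3}$$
Hence $g\le1/D$. Now take $y=\tau v$ with $\tau=1/(2\sqrt D)$. The Paley–Zygmund inequality gives $\Pr(Z\ge\tau)\ge3/32$, and $h_y\ge\tau^2/2$ on this event. Hence $g\ge1/(100D)$.

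The function $h_y$ depends on $x$ only through $Z$ and vanishes for $Z\le0$. Rotating a maximizer so that $v=w$ therefore gives saving $(1+\rho)g$. This is the most that a density bounded by $1+\rho$ allows.

Suppose $|\langle v,w\rangle|\le\gamma$, and let $w'$ be the normalized projection of $w$ on $v^\perp$. By reflection, $\int h_y\operatorname{sgn}\langle x,w'\rangle\,d\sigma=0$. The signs for $w$ and $w'$ differ on a set of measure at most $\gamma/2$. By (3) and Cauchy–Schwarz,
$$\int h_y\operatorname{sgn}\langle x,w\rangle\,d\sigma\le\sqrt{6\gamma}/D\le g/2.$$
So the center is not useful.

Finally, a useful center has $\int h_y\,d\sigma\ge g/2\ge1/(200D)$. Wherever $h_y>0$,
$$h_y\le1-|x-y|^2=2|y_F|Z-|y|^2.$$
This gives $\int h_y\,d\sigma\le2|y_F|/\sqrt D$. It also gives $Z>|y|/2$ there, so (3) yields $\int h_y\,d\sigma\le4EZ^4/|y|^2\le12/(D^2|y|^2)$. The two bounds on the norm follow. □

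**Lemma 4.2.** *Let $J=30000$ and $\beta_0=1/J$. The distribution $P_w$ is $\beta_0$-balanced. A solution with useful centers in at most $q/(2J)$ blocks has excess at least $\rho/(20000D)$.*

*Proof.* Multiply errors by $k$, so that every hub and sphere has weight one. Say that a center *belongs* to a block if it is within distance 5 of the hub. Hubs are more than 14 apart, so a center belongs to at most one block.

Let $z$ be the number of blocks without a center. Each of them costs at least 5. In every other block, call all its centers except one nearest to the hub *spare*. There are at most $q+z$ spare centers.

If the nearest center is at distance $\delta$ from the hub, moving it to the hub saves $\delta$ there and loses at most $\delta$ on that block's sphere. A block with a sphere and a center therefore costs at least $1-\Gamma_b$, where
$$\Gamma_b=\int\max_y h_y\,d\sigma_{w_b}$$
and the maximum runs over its $s_b$ spare centers. It follows that
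$$k\phi(\Theta)\ge q+4z-\sum_b\Gamma_b. \tag{4}$$

Since $\Gamma_b\le s_b(1+\rho)g$ and $(1+\rho)g\le1$, the right side is at least $q-q(1+\rho)g$. This value is attained by opening all hubs and one maximizing center per sphere, so it is the optimum. If the cap served by such a center has $\sigma$-measure $\mu$, then (3) gives $g\le\sqrt{3\mu}/D$. Thus $\mu\ge\beta_0$. The cap lies in the favored hemisphere, which proves balance.

Now suppose that $\ell$ blocks contain a useful center. If $s_b\ge J$, let $v_1,\dots,v_{s_b}$ be the directions of the spare centers. Even functions have the same integral under $\sigma$ and $\sigma_{w_b}$, so
$$\Gamma_b\le\int\max_j\langle x,v_j\rangle^2d\sigma\le\sqrt{3s_b}/D\le s_bg.$$
The other blocks contain at most $J\ell$ useful spare centers. Therefore
$$\sum_b\Gamma_b\le(q+z)(1+\rho/2)g+J\ell\rho g/2.$$
By (4), $k$ times the excess is at least $(q-J\ell)\rho g/2\ge q\rho g/4$. Use $q\ge k/3$ and divide by 11. □

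Next we show that a solution chosen without knowledge of $w$ rarely succeeds, even after refinement.

**Lemma 4.3.** *There are absolute constants $\rho_0,D_0,c_1>0$ with the following property. Let $\rho\le\rho_0$ and $D\ge D_0$. Fix a set $\Theta$ of at most $k$ centers, and draw the $w_b$ independently and uniformly. With probability at least $1-e^{-c_1kD}$, every refinement of $\Theta$ under $P_w$ has excess at least $\rho/(20000D)$.*

*Proof.* Let $A$ be a cell of $\Theta$, and suppose that its new center $\theta'=o_b+y$ is useful. For large $D$, Lemma 4.1 gives $0<|y|\le1/2$. So $\theta'$ lies outside the support, and
$$\int_A\frac{p-\theta'}{|p-\theta'|}\,dP_w(p)=0. \tag{5}$$

*The block has few possibilities.* The $e_b$-component of the integrand is at most 1 in block $b$ and at most $-1/2$ in the other blocks. Hence block $b$ carries at least $1/3$ of $P_w(A)$, and so at least $1/9$ of $P_0(A)$. Each cell thus has at most nine possible blocks, determined without reference to $w$.

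*The direction lies near a fixed subspace.* Project (5) on $F_b$. Since $y_F\ne0$, the cell meets sphere $b$ in positive measure. Let $E_A$ denote the $\sigma$-average over that intersection. The projected equation reads
$$y_F=\tau E_A[\omega(x)x],\qquad \omega(x)=\frac{1+\rho\operatorname{sgn}\langle x,w_b\rangle}{|x-y|},$$
where $0<\tau\le1/E_A\omega\le3$. Moreover $|\omega-1|\le2(\rho+|y|)$.

Let $\alpha=\gamma^2/32$. Let $V\subseteq F_b$ be spanned by $E_Ax$ and the top $\lfloor\alpha D\rfloor$ eigenvectors of $E_A[xx^{\mathsf T}]$. This subspace depends only on $A$ and $b$. The matrix has trace one, so every unit vector $a\perp V$ satisfies $E_A\langle x,a\rangle^2\le1/(\alpha D)$. Consequently,
$$|\langle y_F,a\rangle|=\tau\,\big|E_A[(\omega-1)\langle x,a\rangle]\big|\le\frac{6(\rho+|y|)}{\sqrt{\alpha D}}\le\frac\gamma2|y_F|.$$
The last step uses Lemma 4.1, with $\rho_0$ small and $D_0$ large.

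Thus $v$ is within $\gamma/2$ of $V$. As $|\langle v,w_b\rangle|>\gamma$, the projection of $w_b$ on $V$ has norm above $\gamma/2$. For large $D$ we have $\dim V\le\gamma^2D/16$, so the expected norm is at most $\gamma/4$. By concentration of Lipschitz functions on the sphere, this event has probability at most $2e^{-cD}$.

*Counting.* By Lemma 4.2, a smaller excess requires this event for more than $q/(2J)$ pairs $(A,b)$, with distinct cells and distinct blocks. There are at most $10^k$ ways to choose the pairs, and events in distinct blocks are independent. The total probability is at most $20^ke^{-cDq/(2J)}$, which is at most $e^{-c_1kD}$ for large $D$. □

**Theorem 4.4.** *Let $k\ge2$ and $\kappa=k+\log m\le n$. For every $(n,m)$-seeding scheme there is a $\beta_0$-balanced distribution in dimension $O(\kappa)$ on which, with probability at least $9/10$, all outputs and all their refinements have excess at least $ck/\sqrt{n\kappa}$.*

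*Proof.* Set
$$K=\max\{2,D_0,5/c_1\},\qquad D=\lceil K\kappa/k\rceil,\qquad \rho=\rho_0\sqrt{\kappa/n}.$$
Then $\rho/(20000D)\ge ck/\sqrt{n\kappa}$. Draw $w$ at random and fix a worker. Let $\mathcal G$ be the event that some refinement of its output has excess below $\rho/(20000D)$ under $P_w$.

If the sample came from $P_0$, the output would be independent of $w$. Lemma 4.3 would then give $\Pr(\mathcal G)\le e^{-5\kappa}$. The likelihood ratio of $P_w^n$ to $P_0^n$ has second moment at most $(1+\rho^2)^n\le e^\kappa$. By Cauchy–Schwarz, the true probability of $\mathcal G$ is at most $e^{-2\kappa}$.

A union bound over the workers gives $me^{-2\kappa}\le e^{-4}<1/10$. Some fixed $w$ satisfies the same bound. Refinement never increases the error, so the outputs themselves are covered too. □

The proof does not use independence between workers. It therefore also applies to one algorithm that receives $n$ sample points and $\log_2m$ arbitrary bits of advice about the entire data: run it with every possible advice string.

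The second term of $\Psi$ comes from a randomly rotated version of the familiar simplex example.

**Theorem 4.5.** *Let $n\ge k\ge1$ and $m\ge1$. In sufficiently high dimension, every $(n,m)$-seeding scheme has excess at least $ck/n$, with probability at least $9/10$, on some $1$-balanced distribution.*

*Proof.* Let $M=4n$. Take a uniformly random orthonormal family of vectors $a_b$ and $a_{b,i}$, for $b\le k$ and $i\le M$. Let $P$ be uniform on the points $10a_b+a_{b,i}$, again before scaling by $1/11$. Block $b$ is a regular simplex of radius less than one. Call its centroid $z_b$.

*Excess in terms of distances.* Call a block *simple* if some center is within distance 5 of $z_b$ and all other centers are at distance at least 7. That center serves the whole block. If it equals $z_b+\Delta_b$, then (2) bounds the excess within the block below by $|\Delta_b|^2/24$, because $E\langle u,\Delta_b\rangle^2\le|\Delta_b|^2/(M-1)$.

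Suppose that $j$ blocks have no center within distance 5. Each has excess at least 3. At most $j$ further blocks are not simple, and each has excess at least $-1$. So the blocks that are not simple have average excess at least 1. In particular, the centroids are optimal.

*Distances from the sample.* Suppose that a worker sees $s_b$ distinct points of block $b$. The vector $a_b-10\sum_{i\text{ seen}}a_{b,i}$ is orthogonal to its whole sample. It has squared norm $1+100s_b$ and inner product at least 5 with $z_b$. Hence the component of $z_b$ orthogonal to the sample has squared norm at least $1/(4(s_b+1))$.

Given the sample, this component has a uniformly random direction in a space of dimension at least $d-n$. Its squared cosine with any fixed direction exceeds $1/2$ with probability at most $2/(d-n)$. Take $d$ large. Then, with probability at least $9/10$, every center $\theta$ of every worker satisfies
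$$|\theta-z_b|^2\ge\frac1{8(s_b+1)}\quad\text{for all }b.$$
Each output then has excess at least $\frac1k\sum_b\frac1{192(s_b+1)}\ge\frac{k}{384n}$ before scaling. □

Use Theorem 4.4 when $\kappa\le n$ and Theorem 4.5 otherwise. This gives $\varepsilon^*\ge c\Psi$ for all $n\ge k\ge2$ and $\beta\le\beta_0$.

**Corollary 4.6.** *Let $n\ge k\ge2$. For every $(n,m)$-seeding scheme there is a finite Euclidean data set on which, with probability at least $4/5$, its error is at least $1+c\Psi$ times the optimal $k$-medoids error.*

*Proof.* We may project all outputs on the unit ball. Take the hard distribution $P$, and form a data set from $N$ independent draws and the $k$ optimal centers.

As $N\to\infty$, the probability that the workers repeat an index or draw an added center tends to zero. Apart from that event, their samples are independent draws from $P$. The average error on the data set converges uniformly to $\phi$ in probability, by Lemma A.1 with $y_j=0$ and $r=1$. Since $\phi_{opt}\le1$, the additive bound implies the relative one. Averaging gives a fixed data set. □

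## 5 A MATCHING SCHEME

The statistical error of optimizing near a fixed solution is proportional to the radius of the search. Each worker therefore guesses a small region and optimizes only there. Selection on the entire data benefits from any worker that guessed correctly.

### 5.1 Algorithm Description

Put $p=\max\{\beta/k,1/n\}$, $\lambda=\log(32/p)$, and
$$t=\min\left\{\left\lfloor\frac{\log m}{k\lambda}\right\rfloor,\left\lfloor\frac n{2k}\right\rfloor\right\}.$$

**Algorithm 1** (one worker)

1. If $t=0$, return $k$ centers in the unit ball that minimize the sample error.
2. Split the first $kt$ points into $k$ groups of size $t$.
3. For each group $j$, choose uniformly among the multisets of $t$ indices from that group. Let $y_j$ be the mean of the chosen points.
4. Minimize the error on the remaining points subject to $|\theta_j-y_j|\le4/\sqrt t$ for all $j$, and return the minimizer.

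### 5.2 Theoretical Analysis

**Lemma 5.1.** *Let $t\ge1$. If the $j$-th optimal cluster has mass at least $p$ and center $\theta_j^*$, then $|y_j-\theta_j^*|\le4/\sqrt t$ with probability at least $(p/8)^t$.*

*Proof.* With probability at least $p^t$, all points $x_1,\dots,x_t$ of group $j$ lie in this cluster. Condition on that event. The center $\theta_j^*$ is a spatial median of the cluster, so (1) gives $E|\sum_iu(x_i)|^2\le t$. With probability at least $1/2$, the sum has norm at most $\sqrt{2t}$.

In that case the convex hull of the group comes within $2\sqrt{2/t}$ of $\theta_j^*$. This is clear if some $x_i=\theta_j^*$. Otherwise put $r_i=|x_i-\theta_j^*|\le2$ and use Weiszfeld's weights:
$$\left|\frac{\sum_ix_i/r_i}{\sum_i1/r_i}-\theta_j^*\right|=\frac{|\sum_iu(x_i)|}{\sum_i1/r_i}\le2\sqrt{2/t}.$$

Every point of the hull is within $1/\sqrt t$ of the mean of some multiset of size $t$. This is Maurey's argument [15]: the mean of $t$ independent draws from the convex weights has mean squared deviation at most $1/t$. There are $\binom{2t-1}{t}\le4^t$ multisets, and $2\sqrt2+1<4$. The total probability is at least $p^t4^{-t}/2$. □

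**Theorem 5.2.** *For $n\ge k\ge1$, $m\ge1$, and $0\le\beta\le1$,*
$$\varepsilon^*(k,n,m,\beta)\le C\Lambda\sqrt\lambda\,\Psi,\qquad\text{where }\Lambda=\min\{\sqrt k,\log^{3/2}(2n)\}.$$
*In particular, for $k\ge2$ and $0\le\beta\le\beta_0$, we have $c\Psi\le\varepsilon^*\le C\Psi\log^2n$. For fixed $k\ge2$ and fixed $0<\beta\le\beta_0$,*
$$\varepsilon^*=\Theta\left(\frac1{\sqrt{n\log(2m)}}+\frac1n\right).$$

*Proof.* If $t=0$, Lemma A.1 with $y_j=0$ and $r=1$, together with Markov's inequality, gives excess $C\Lambda\sqrt{k/n}$ with probability at least $2/3$.

Suppose $t\ge1$. The groups are independent. So with probability at least $(p/8)^{kt}$, the conclusion of Lemma 5.1 holds for all clusters of mass at least $p$. Any other cluster has mass below $1/n$, and serving it from $y_j$ costs at most $2/n$. The region searched in Step 4 then contains a solution of excess at most $2k/n$.

Step 4 uses at least $n/2$ fresh points. By Lemma A.1, with conditional probability at least $1/2$, its output has excess at most
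$$C\Lambda\sqrt{\frac{k}{n(t+1)}}+\frac{2k}n. \tag{6}$$
Since $m\ge(32/p)^{kt}$, each worker achieves (6) with probability at least $2/m$. Some worker does so with probability at least $1-e^{-2}>2/3$.

In both cases, substituting $t+1\ge\min\{\kappa/(2k\lambda),\,n/(2k)\}$ in (6) proves the upper bound. The lower bounds are those of Section 4. □

## 6 ONE CLUSTER

For $k=1$ the error is convex, and by (2) it can be nearly flat in only one direction. The workers therefore need to guess only one real number.

### 6.1 Algorithm Description

We describe a worker that uses $2n+2$ points, which affects only constants. Fix $0<\delta\le1$ and put $\varepsilon=\delta^2/\sqrt n+1/n$. The radius $r$ is an absolute multiple of $\sqrt\varepsilon$, specified in the proof.

**Algorithm 2** (one worker)

1. Draw $X$ and $X'$. Let $e=(X-X')/|X-X'|$, or any unit vector if $X=X'$. Draw $s$ uniformly from $[-10,10]$.
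2. Draw a sample $S$ of $n$ points. Let $\hat\theta$ minimize, over the unit ball,
$$H(\theta)=\phi_S(\theta)+\frac{(\langle e,\theta\rangle-s)^2}{2\sqrt n}.$$
3. Return a point within distance $r$ of $\hat\theta$ that minimizes the error on $n$ fresh points.

### 6.2 Theoretical Analysis

**Lemma 6.1.** *For $n\ge10^4$, Algorithm 2 has excess at most $C\varepsilon$ with probability at least $\delta/1000$.*

*Proof.* Translate a spatial median to the origin, and call the translated unit ball $\mathbb B$. This replaces $s$ by a number $s'$ with $|s'-s|\le1$. With $u$ as in (1), define seminorms by
$$\|\theta\|_P^2=|\theta|^2-E\langle u,\theta\rangle^2,\qquad\|\theta\|_S^2=|\theta|^2-E_S\langle u,\theta\rangle^2.$$
On $\mathbb B$, inequality (2) gives $\|\theta\|_P^2\le4EB(\theta)$ and $\|\theta\|_S^2\le4E_SB(\theta)$.

The matrix $E[uu^{\mathsf T}]$ has trace at most one. Let $L$ be the span of its eigenvectors with eigenvalue above $0.9$. Then $L$ is either $\{0\}$ or the line through a unit vector $e^*$. Write $\theta=\theta_L+\theta_\perp$, so that
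$$\|\theta\|_P^2\ge\|\theta_L\|_P^2+|\theta_\perp|^2/10. \tag{7}$$
Conditions on $e^*$ below are omitted if $L=\{0\}$.

*The direction $e$.* The variable $W=\langle u,e^*\rangle$ lies in $[-1,1]$ and has $EW=0$ and $EW^2>0.9$. Hence $\Pr(|W|<1/2)\le2/15$, and each of the events $W\ge1/2$ and $W\le-1/2$ has probability at least $1/5$. If $X$ satisfies the first and $X'$ the second, then $X\ne X'$ and $\langle X-X',e^*\rangle\ge(|X|+|X'|)/2$. So $\langle e,e^*\rangle\ge1/2$ with probability at least $1/25$. Assume this.

*The sample.* Put $\xi=E_Su$. We require:

- (a) $|\xi|\le4/\sqrt n$;
- (b) $\|v\|_S^2\ge|v|^2/20$ for all $v\perp L$;
- (c) $\|e^*\|_S\le4\|e^*\|_P$.

By Markov's inequality, (a) and (c) each fail with probability at most $1/16$. Condition (b) fails with probability at most $400/n$, since $(E_S-E)[uu^{\mathsf T}]$ has expected squared Frobenius norm at most $1/n$.

*The guess $s$.* Let $s_0=-\sqrt n\langle\xi,e^*\rangle/\langle e,e^*\rangle$, or $s_0=0$ if $L=\{0\}$. Then $|s_0|\le8$. The vector $\zeta=\xi+s_0e/\sqrt n$ is orthogonal to $L$ and has norm at most $12/\sqrt n$. With conditional probability $\delta/10$, we have $|s'-s_0|\le\delta$. Assume this too. Since
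$$H(\theta)-H(0)=E_SB(\theta)-\langle\zeta,\theta\rangle+\frac{\langle e,\theta\rangle^2-2(s'-s_0)\langle e,\theta\rangle}{2\sqrt n},$$
every $\theta\in\mathbb B$ with $H(\theta)\le H(0)$ satisfies
$$E_SB(\theta)\le12|\theta_\perp|/\sqrt n+\varepsilon. \tag{8}$$

*Localization across $L$.* Let $\eta=K\varepsilon$ for a large constant $K$. Let $\Omega=\{\theta\in\mathbb B:EB(\theta)\le\eta\}$, and let $I$ be its projection on $L$. This is a segment containing the origin. By (7), points of $\Omega$ have $|\theta_\perp|\le\sqrt{40\eta}$ and $\|\theta_L\|_P\le2\sqrt\eta$.

If $\theta\in\mathbb B$ satisfies (8) and $\theta_L\in I$, then (b) and (c) give
$$\frac{|\theta_\perp|}{\sqrt{20}}\le\|\theta\|_S+\|\theta_L\|_S\le2\sqrt{12|\theta_\perp|\sqrt\eta+\eta}+8\sqrt\eta .$$
Thus $|\theta_\perp|\le C\sqrt\eta$. Such a $\theta$ is within $r:=C_1\sqrt\eta$ of every point of $\Omega$ with the same projection, where $C_1$ does not depend on $K$.

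*Localization along $L$.* Fix points $\theta^+,\theta^-\in\Omega$ that project to the endpoints of $I$. They do not depend on $S$. We also require:

- (d) $|(E_S-E)B(\theta)|\le\eta/4+Cr/\sqrt n$ whenever $\theta$ is within $r$ of $\theta^+$ or $\theta^-$.

Since $0\le B(\theta^\pm)\le4$, its variance is at most $4\eta$. Its sample mean therefore deviates by more than $\eta/4$ with probability at most $64/K$. Lemma A.1 with $k=1$, together with (a), controls the increments around $\theta^\pm$. For suitable $C$ and all large $K$, conditions (a)–(d) hold together with probability at least $1/2$.

Suppose that $\hat\theta_L\notin I$. Let $\theta'$ be the last point of the segment from $0$ to $\hat\theta$ whose projection lies in $I$. Later points are outside $\Omega$, so $EB(\theta')\ge\eta$. By convexity, $H(\theta')\le H(0)$. Hence $\theta'$ satisfies (8) and lies within $r$ of $\theta^+$ or $\theta^-$. Combining (d) with (8) gives
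$$3\eta/4\le C\sqrt{\eta/n}+\varepsilon\le\eta\,(C/\sqrt K+1/K),$$
which is false for large $K$.

Therefore $\hat\theta_L\in I$, and $\hat\theta$ is within $r$ of $\Omega$. By Lemma A.1, Step 3 has excess at most $\eta+Cr/\sqrt n\le C\varepsilon$ with probability at least $1/2$. The four probabilities multiply to $\delta/1000$. □

**Lemma 6.2.** *For $k=1$, every $(n,m)$-seeding scheme has excess at least $c/(m^2\sqrt n)$, with probability at least $9/10$, on some distribution on $[-1,1]$.*

*Proof.* Let $a=1/(2\sqrt n)$, and draw $z$ uniformly from $[-1/2,1/2]$. Let $P_z$ spread mass $a$ uniformly on $[-1,1]$ and put masses $(1-a\pm az)/2$ at $\pm1$. We may assume that outputs lie in $[-1,1]$. There, the excess of $\theta$ is exactly $a(\theta-z)^2/2$.

Let $T$ be the number of sample points at $1$ minus the number at $-1$. For every $z$, the likelihood ratio of $P_z^n$ to $P_0^n$ is at most $e^{a|T|}$. Under $P_0$, this quantity has mean at most $2e^{na^2/2}<3$. So a worker outputs a point within $\delta$ of $z$ with probability at most $6\delta$. Take $\delta=1/(60m)$, apply a union bound, and fix $z$ by averaging. □

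**Theorem 6.3.** *For $k=1$ and all $n,m\ge1$,*
$$\varepsilon^*=\Theta\left(\frac1{m^2\sqrt n}+\frac1n\right).$$

*Proof.* The lower bound follows from Lemma 6.2 and Theorem 4.5. If $m$ or $n$ is bounded by a constant, the bound $C/\sqrt n$ from Theorem 5.2 suffices. Otherwise use Lemma 6.1 with $\delta=2000/m$. Some worker succeeds with probability at least $1-e^{-2}$. □

**Proposition 6.4.** *If each worker returns a medoid of its sample, the excess is at least $c/(m\sqrt n)$, with probability at least $9/10$, on some distribution on three collinear points.*

*Proof.* Put mass $a$ at $0$ and mass $(1-a)/2$ at each of $\pm1$. The points $\pm1$ have excess $a$. Generate a sample by applying the quantile function to uniform variables. A medoid is the image of one of at most two middle order statistics, each of which has density at most $C\sqrt n$. It equals $0$ with probability at most $Ca\sqrt n$. Take $a=c/(m\sqrt n)$ and apply a union bound. □

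## 7 CONCLUSION

For two or more clusters in the Euclidean unit ball of arbitrary dimension, the worst-case accuracy of parallel seeding is governed by $n(k+\log m)$, down to a floor of order $k/n$. Above that floor, one refinement step on the entire data does not remove the lower bound. For one cluster, additional samples help quadratically until $m$ is about $n^{1/4}$.

Three questions remain open. Our bounds differ by logarithmic factors when $k$ grows or the clusters are unbalanced. Algorithm 1 is not claimed to run in polynomial time. Finally, Theorems 4.4 and 4.5 let the dimension grow, and we have not determined the trade-off in a fixed dimension.

## A LEMMA FOR THEOREMS 5.2 AND 6.3

Besides symmetrization and Dudley's entropy bound [13], we use three published results. The $\epsilon_i$ and $\epsilon_{ij}$ are independent uniform signs.

- **Schoenberg [16].** There is a map $\iota$ from $\mathbb R^d$ to a Hilbert space with $\iota(0)=0$ and $\|\iota(x)-\iota(v)\|^2=|x-v|$.
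- **Maurer [14].** If the functions $H_i:\mathbb R^k\to\mathbb R$ are 1-Lipschitz in the Euclidean norm, then for any set of arrays $(t_{ij})$,
$$E\sup\sum_i\epsilon_iH_i(t_{i1},\dots,t_{ik})\le\sqrt2\,E\sup\sum_{i,j}\epsilon_{ij}t_{ij}.$$
- **Dual Sudakov inequality [13].** For any seminorm on a Euclidean space, the Euclidean unit ball is covered by $\exp(C(E\|G\|)^2/\delta^2)$ seminorm balls of radius $\delta$. Here $G$ is a standard Gaussian vector.

**Lemma A.1.** *Fix $Y=(y_1,\dots,y_k)$ and $r>0$, and let $S$ consist of $n$ independent draws from $P$. Taking the supremum over all $\Theta$ with $|\theta_j-y_j|\le r$ for every $j$,*
$$E\sup_\Theta\big|(\phi_S-\phi)(\Theta)-(\phi_S-\phi)(Y)\big|\le Cr\sqrt{k/n}\,\min\{\sqrt k,\log^{3/2}(2n)\}.$$

*Proof.* The proof does not use boundedness of $P$, so rescale to $r=1$. For $|v|\le1$, put $b(v)=(\iota(v),|v|,v,|v|^2)$, which has norm at most 2. We claim that
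$$|x-v|-|x|=f_x(\langle a(x),b(v)\rangle),$$
where $\|a(x)\|\le3$ and $f_x$ is 1-Lipschitz with $f_x(0)=0$.

For $|x|\le2$, take $a(x)=(-2\iota(x),1,0,0)$ and $f_x(t)=t$. For $|x|>2$, take
$$a(x)=\left(0,0,-\frac{2x}{|x|},\frac1{|x|}\right),\qquad f_x(t)=\sqrt{\max\{|x|^2+|x|t,\ |x|^2/4\}}-|x|.$$
This works because $|x-v|\ge|x|/2$.

At the $i$-th sample point $X_i$, the difference between the distances to $\Theta$ and to $Y$ is therefore a function of the numbers
$$t_{ij}=\langle a(X_i-y_j),\,b(\theta_j-y_j)\rangle.$$
This function is 1-Lipschitz in the maximum norm. The differences are bounded by one and vanish at $\Theta=Y$. By symmetrization, it suffices to bound their Rademacher average.

Maurer's inequality bounds that average by $6\sqrt2\,k/\sqrt n$, which is the first bound.

For the second, apply the dual Sudakov inequality, for each $j$, to the seminorm $\max_i|\langle a(X_i-y_j),\cdot\rangle|$ on the span of these $n$ vectors. Its Gaussian mean is at most $C\sqrt{\log(2n)}$. Taking products over $j$ gives a uniform $\delta$-cover on the sample, of log-size at most $Ck\log(2n)/\delta^2$. Dudley's bound, truncated at $\delta=n^{-1/2}$, now gives
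$$\frac C{\sqrt n}+C\sqrt{\frac{k\log(2n)}n}\int_{n^{-1/2}}^1\frac{d\delta}\delta\le C\sqrt{k/n}\,\log^{3/2}(2n).\qquad\square$$

## REFERENCES

[1] M. Bădoiu, S. Har-Peled, and P. Indyk. 2002. Approximate Clustering via Core-Sets. In *Proc. STOC*.

[2] P. L. Bartlett, T. Linder, and G. Lugosi. 1998. The Minimax Distortion Redundancy in Empirical Quantizer Design. *IEEE Trans. on Information Theory* 44, 5.

[3] S. Ben-David. 2007. A Framework for Statistical Clustering with Constant Time Approximation Algorithms for K-Median and K-Means Clustering. *Machine Learning* 66.

[4] A. Bhattacharya, R. Jaiswal, and A. Kumar. 2018. Faster Algorithms for the Constrained k-Means Problem. *Theory of Computing Systems* 62.

[5] M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn, and M. B. Toftrup. 2023. On Generalization Bounds for Projective Clustering. In *Proc. NeurIPS*.

[6] A. Carmel, R. Krauthgamer, and N. Petruschka. 2026. Optimal Stable Coresets for Geometric Median via Uniform Sampling. arXiv:2606.30348.

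[7] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. 2016. Geometric Median in Nearly Linear Time. In *Proc. STOC*.

[8] A. Czumaj and C. Sohler. 2007. Sublinear-Time Approximation Algorithms for Clustering via Random Sampling. *Random Structures & Algorithms* 30.

[9] C. Fefferman, S. Mitter, and H. Narayanan. 2016. Testing the Manifold Hypothesis. *J. of the American Mathematical Society* 29.

[10] L. Huang, S. H.-C. Jiang, and J. Lou. 2023. The Power of Uniform Sampling for k-Median. arXiv:2302.11339.

[11] L. Kaufman and P. J. Rousseeuw. 1990. *Finding Groups in Data: An Introduction to Cluster Analysis*. Wiley.

[12] A. Kumar, Y. Sabharwal, and S. Sen. 2010. Linear-Time Approximation Schemes for Clustering Problems in Any Dimensions. *J. of the ACM* 57, 2.

[13] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[14] A. Maurer. 2016. A Vector-Contraction Inequality for Rademacher Complexities. In *Proc. ALT*.

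[15] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[16] I. J. Schoenberg. 1937. On Certain Metric Spaces Arising from Euclidean Spaces by a Change of Metric and Their Imbedding in Hilbert Space. *Ann. of Mathematics* 38.

[17] H. Song, J.-G. Lee, and W.-S. Han. 2017. PAMAE: Parallel k-Medoids Clustering with High Accuracy and Efficiency. In *Proc. KDD*.
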